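# Immune networks: selective multi-tasking at high load without finite connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an extremely diluted immune network each of $P$ B-clones is linked to a diverging number $d$ of the $N$ T-clones. At high load, $P=\alpha N$, replica theory finds no retrieval in such networks, and this has been taken to mean that multi-tasking requires finite connectivity. We prove that an arbitrarily small resting bias of the T-clones removes the obstruction. There are three results. First, an explicit criterion decides which parallel retrieval states survive at small extensive load, or at any load if the B-clones have a high activation threshold. Without bias the criterion always fails, while with any small positive bias it holds at low temperature. Second, a transient antigen signal switches on a prescribed set of order $N/d$ clones. These stay on, and every other clone stays at rest, for a time exponential in $d$. Finally, in a window of biases the Gibbs measure itself recalls order $N/d$ patterns. This proves the existence of the compositional phase predicted by Tubiana and Monasson for sparse restricted Boltzmann machines.

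## 1. Introduction

Associative networks with diluted patterns can retrieve many patterns at once [2], which makes them natural models of adaptive immunity. In these models $N$ T-clones (helpers) regulate $P$ B-clones, and the cytokine links of each B-clone form a pattern.

Agliari, Annibale, Barra, Coolen and Tantari [1] studied the extremely diluted network, in which a link is present with probability $p=cN^{-\gamma}$, $0<\gamma<1$. At medium load they found states that recall order $1/p$ patterns together. At the biologically relevant load $P=\alpha N$ their replica-symmetric equations had no retrieval solution for any $\alpha>0$. They concluded that finite connectivity is needed. Later work on high load followed that route [3, 4], while parallel recall at diverging connectivity continues to be studied at low and medium load [5].

The function at stake is *selective* recall. Antigens pick out some clones, which should expand and stay expanded while the rest of the repertoire remains at rest. We prove that the extremely diluted network does this at extensive load once the helpers have a preference, however slight, for the quiescent state. The reason is that a positive fraction of helpers receive no net signal from the recalled clones. Without bias, these helpers amplify the noise of all the other patterns. A bias pins them.

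The closest earlier work is that of Tubiana and Monasson [6]. They considered sparse restricted Boltzmann machines with biased visible units and thresholded hidden units. By a replica calculation they predicted a *compositional phase*, with order $1/p$ strongly active hidden units at extensive load. We know of no proof of that prediction. The use of a threshold to stabilise a single sparse pattern goes back to [7].

Rigorous results at extensive load concern dense patterns. They include the retrieval states [8, 9, 10] and, recently, the limiting free energy [11, 12]. Two things are different here. The number of condensed patterns diverges. Moreover, switching one clone costs a free energy of order $d=Np=o(N)$, which is invisible in the free energy per spin.

Our results can be summarized as follows.

- A solution of the medium-load equations is metastable at high load if an explicit gain $\chi$ is below one, and unstable if it is above one (Theorem 2). Zero bias forces $\chi>1$. Any small positive bias gives $\chi<1$ at low temperature, with the recall amplitude that [1] found at medium load (Proposition 3).
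- Starting from rest, every clone follows a scalar response equation, uniformly over exponentially long times (Theorem 4).
- The compositional phase exists in equilibrium, and we determine its number of active clones near onset (Theorem 6).

The proofs use the cavity method [10] and local convexity, an idea developed for dense patterns in [9]. They also use leave-one-out trajectories, in the manner of [13].

Section 2 defines the model, and Section 3 collects properties of the random network. Sections 4, 5 and 6 treat metastable states, dynamics and equilibrium. Two technical lemmas are proved in the appendices.

## 2. Statistical mechanical modelling

### 2.1. A minimal model with a resting bias

Let $P/N\to\alpha\in(0,\infty)$. The cytokine variables $\xi_i^\mu$ are independent. Each equals $\pm1$ with probability $p/2$ each, and $0$ otherwise. We assume throughout that

$$p\to0,\qquad d:=Np,\qquad d/\log N\to\infty. \tag{1}$$

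This includes every exponent $0<\gamma<1$. The helper states are $\sigma_i=\pm1$, and the clone sizes are $b_\mu\in\mathbb D$, where $\mathbb D$ is $\mathbb R$ or $[0,\infty)$. At inverse temperature $\beta\ge1$ the Hamiltonian is

$$\hat{\mathcal H}=-\sum_{i,\mu}\xi_i^\mu(\sigma_i+\iota)b_\mu+h\sum_i\sigma_i+\sum_\mu\Big(\frac d2b_\mu^2+\theta\sqrt d\,|b_\mu|\Big). \tag{2}$$

Here $h\ge0$ is the resting bias, $\theta\ge0$ is an activation threshold, and $\iota\in\{0,1\}$. Two choices matter most.

- For $\iota=\theta=0$ and $\mathbb D=\mathbb R$, integrating out $b$ gives $-\frac1{2d}\sum_\mu(\xi^\mu\cdot\sigma)^2+h\sum_i\sigma_i$. At $h=0$ this is the model of [1], whose $\beta c$ is our $\beta$.
- For $\iota=1$ and $\mathbb D=[0,\infty)$, $p\hat{\mathcal H}/4$ is, after rescaling $b$, the machine of [6] with uniform sparsity. It has $0/1$ visible units in a field $-ph/2$, and rectified linear hidden units with threshold $\theta\sqrt p/2$.

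Write $\xi_i=(\xi_i^\mu)_{\mu\le P}$. Summing out the helpers gives the Gibbs law $Z(\cdot)/Z(\mathbb D^P)$ of $b$, where

$$Z(B)=\int_Be^{\beta\sum_i\Phi(\xi_i\cdot b)}\,\nu^{\otimes P}(db),\qquad \Phi(x)=\iota x+\frac1\beta\log\frac{\cosh\beta(x-h)}{\cosh\beta h}.$$

The probability measure $\nu$ on $\mathbb D$ has density proportional to $e^{-\beta(dx^2/2+\theta\sqrt d|x|)}$. We have $\Phi(0)=0$, $|\Phi'|\le2$, $0\le\Phi''\le\beta$ and $|\Phi'''|\le\beta^2$.

We write $|v|$ for the Euclidean norm, $\|v\|^2=p|v|^2=\mathbb E(\xi_1\cdot v)^2$, and $\mathrm{Av}=N^{-1}\sum_i$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. The interference of the unrecalled patterns will be measured by

$$\omega=\min\{\sqrt\alpha,\ (1+\alpha)/\sqrt\theta\}.$$

Thus $\omega$ is small if the load is small, or if the load is arbitrary and the threshold is large.

### 2.2. Responses and their gains

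A *response* is a deterministic vector $s\in\{0,\pm1\}^P\cap\mathbb D^P$ with $p|s|_1\to\phi\in(0,\infty)$. Clone $\mu$ is *active* if $s_\mu\ne0$ and *silent* otherwise.

The signal $\xi_1\cdot s$ converges in law, with all moments, to the difference $k$ of two independent Poisson variables of mean $\phi/2$. Its law is the noise distribution $\pi(k|\phi)=e^{-\phi}I_k(\phi)$ of [1], whose $\phi c$ is our $\phi$. It satisfies $\langle kf(k)\rangle_k=\frac\phi2\langle f(k+1)-f(k-1)\rangle_k$.

Define

$$F_x(y)=\tfrac12\big\langle\Phi(xk+y)+\Phi(xk-y)\big\rangle_k .$$

The medium-load equation for the recall amplitude $m>0$ is

$$m=F_m'(m)=\phi^{-1}\langle k\,\Phi'(mk)\rangle_k. \tag{3}$$

It implies $m\le1$ and $\phi m^2\le1$. To a solution we attach three gains,

$$\chi_0=F_m''(0),\qquad\chi_1=F_m''(m),\qquad\chi_2=\phi^{-1}\langle k^2\Phi''(mk)\rangle_k,$$

and we put $\chi=\max\{\chi_0,\chi_1,\chi_2\}$. The gains belong respectively to one silent clone, to one active clone, and to the common amplitude of all active clones.

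The probability of each statement below does not depend on which clones are active, or with which signs. So w.h.p. it holds for all but a vanishing fraction of the $\exp[(\phi+o(1))(N/d)\log d]$ responses.

Unless stated otherwise, the positive constants $C$ and $\kappa$ may depend on $\beta,h,\phi,m$, but not on $\alpha,\theta,N$.

## 3. Topological properties of the network

Let $\partial\mu=\{i:\xi_i^\mu\neq0\}$ and $k_i^\mu=\sum_{\nu\ne\mu}\xi_i^\nu s_\nu$. The following hold w.h.p., uniformly in $\mu$.

**(T1)** $|\partial\mu|=(1+o(1))d$.

**(T2)** The empirical law of $(\xi_i^\mu,k_i^\mu)_{i\in\partial\mu}$ is within $o(1)$ in total variation of the law of a fair sign and an independent $k$.

**(T3)** The matrices $(\xi_i^\mu)$ and $(|\xi_i^\mu|-p)$ have operator norm at most $(1+\sqrt\alpha+o(1))\sqrt d$.

**(T4)** The submatrix $(\xi_i^\nu)_{\nu\ne\mu,\,i\in\partial\mu}$ has operator norm at most $(\sqrt\alpha+o(1))\sqrt d$.

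The first two follow from Chernoff's bound, applied to each possible value, and a union bound over $\mu$. The union bound is allowed by (1).

For the other two we use [14, Theorem 4.9 and the remarks after it]. Let $G$ be an $n\times n'$ matrix with independent centred entries, bounded by $1$ and of variance at most $p$. Then for each small $\varepsilon>0$ there is $\kappa_\varepsilon>0$ such that

$$\mathbb P\big(\|G\|_{\rm op}\ge(1+\varepsilon)(\sqrt{np}+\sqrt{n'p})+t\big)\le(n+n')e^{-\kappa_\varepsilon t^2}. \tag{4}$$

Take $t$ to be a large multiple of $\sqrt{\log N}$, and for (T4) condition on $\partial\mu$.

We record two further facts. By (T1) and (T2), uniformly in $\mu$ and in real $x,y$,

$$\frac1d\sum_{i\in\partial\mu}\xi_i^\mu\,\Phi'(\xi_i^\mu y+xk_i^\mu)=F_x'(y)+o(1). \tag{5}$$

By direct expansion,

$$\mathbb E(\xi_1\cdot v)^4\le|v|_\infty^2\|v\|^2+3\|v\|^4. \tag{6}$$

## 4. High storage regime: retrieval region

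### 4.1. Free energy computation

The following lemma, proved in Appendix A, compares the free energy with the deterministic landscape

$$U(b)=\tfrac12\|b\|^2-\mathbb E\,\Phi(\xi_1\cdot b).$$

**Lemma 1.** *There is an absolute constant $C$ such that the following hold when $\omega\le1/8$.*

*(i) W.h.p., every Borel set $B\subset\mathbb D^P$ satisfies*
$$(\beta N)^{-1}\log Z(B)\le-\min\{\inf\nolimits_BU,\,1\}+C\omega .$$

*(ii) Let $b^0\in\mathbb D^P$ be deterministic, with $\|b^0\|\le2$ and $|b^0|_1=o(N/\sqrt d)$. Fix $\varepsilon>0$, and let $B=\{b\in\mathbb D^P:|b-b^0|_\infty\le\varepsilon,\ \|b-b^0\|\le C\omega\}$. Then w.h.p.*
$$(\beta N)^{-1}\log Z(B)\ge-U(b^0)-C\omega .$$

Let $m$ solve (3), and put $b^*=ms$. Since $\mathbb E\Phi\ge0$ by Jensen's inequality, $U(b^*)\le\frac12+o(1)$.

The derivative $\partial_\mu U(b^*)$ vanishes for silent clones, by symmetry. For active clones it is $o(p)$, by (3). Next consider the matrix

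$$\Gamma=p^{-1}\mathbb E\big[\Phi''(\xi_1\cdot b^*)\,\xi_1\xi_1^{\sf T}\big].$$

On the silent coordinates it is $\chi_0+o(1)$ times the identity, and it does not couple them to the active coordinates. After conjugation by the signs of $s$, its active block has constant diagonal $\chi_1+o(1)$ and constant off-diagonal entries $O(p)$. So that block has eigenvalue $\chi_2+o(1)$ along $s$, and eigenvalue $\chi_1+o(1)$ orthogonally to $s$.

Taylor's formula and (6) now give, uniformly for $\|u\|\le1$,

$$U(b^*+u)-U(b^*)=\tfrac p2\,u^{\sf T}(I-\Gamma)u+O\big((|u|_\infty+\|u\|)\|u\|^2\big)+o(1). \tag{7}$$

### 4.2. The stability criterion

We describe metastability through restricted ensembles [15]. Put

$$\mathcal A(\varepsilon,r)=\{b\in\mathbb D^P:\ |b-b^*|_\infty\le\varepsilon,\ \|b-b^*\|\le r\}.$$

The first condition constrains every one of the $P$ clones.

**Theorem 2.** *Let $m>0$ solve (3), with $\chi\ne1$. Take $\varepsilon>0$ sufficiently small, and then $r>0$ sufficiently small. There are $\omega_0,\kappa>0$ such that, whenever $\omega\le\omega_0$, the following hold w.h.p.*

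*(a) If $\chi<1$, then* $Z\big(\mathcal A(\varepsilon,r)\setminus\mathcal A(\frac\varepsilon2,\frac r2)\big)\le e^{-\kappa d}\,Z(\mathcal A(\varepsilon,r))$.

*(b) If $\chi>1$, then* $Z\big(\mathcal A(\frac\varepsilon2,\frac r2)\big)\le e^{-\kappa N}Z(\mathcal A(\varepsilon,r))$.

In case (a) the response is long-lived. Take any Markov chain that preserves the Gibbs measure and, in one step, moves at most one clone size, by at most $\varepsilon/2$. An example is Glauber dynamics for the helpers combined with Metropolis moves for the clones.

Start the chain from the Gibbs measure conditioned on $\mathcal A(\varepsilon,r)$. Its law at every time is at most the Gibbs measure divided by the mass of that set. To leave the set, it must visit the layer in (a). So it leaves within $n$ steps with probability at most $ne^{-\kappa d}$.

*Proof of (a).* Write $u=b-b^*$.

*The collective barrier.* Consider the shell $\{|u|_\infty\le\varepsilon,\ r/2\le\|u\|\le2r\}$. On it, (7) gives $U\ge U(b^*)+\kappa r^2-o(1)$. Apply Lemma 1(i) to the shell and Lemma 1(ii) to $b^*$. For $\omega_0$ small we obtain

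$$Z(\text{shell})\le e^{-\kappa r^2N/2}Z(\mathcal A(\varepsilon,r)). \tag{8}$$

*The barrier for one clone.* Fix $\mu$, and let $u'$ be $u$ with coordinate $\mu$ removed. Let $\mathcal A'$ be the set of the remaining clone sizes for which $|u'|_\infty\le\varepsilon$ and $\|u'\|\le r$. Let $\langle\cdot\rangle'$ be the Gibbs average on $\mathcal A'$ of the network without clone $\mu$ and without the helpers in $\partial\mu$.

For $i\in\partial\mu$ we can write

$$\xi_i\cdot b=\xi_i^\mu b_\mu+mk_i^\mu+\delta_i,\qquad\delta_i=\sum_{\nu\ne\mu}\xi_i^\nu u_\nu .$$

Put $Q=\langle\exp(2\beta\sum_{i\in\partial\mu}|\delta_i|)\rangle'$. Since $|\Phi'|\le2$ and $\langle e^{-Y}\rangle'\ge1/\langle e^Y\rangle'$,

$$Q^{-1}\le\frac{\big\langle\exp\beta\sum_{i\in\partial\mu}\Phi(\xi_i\cdot b)\big\rangle'}{\exp\beta\sum_{i\in\partial\mu}\Phi(\xi_i^\mu b_\mu+mk_i^\mu)}\le Q. \tag{9}$$

Condition on row $\mu$ and on the columns outside $\partial\mu$. This fixes $\langle\cdot\rangle'$ and leaves the other entries of the columns in $\partial\mu$ independent. For fixed $u'$ in $\mathcal A'$, with $\varepsilon,r\le1$, we have $\mathbb E\delta_i^2\le r^2$ and

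$$\mathbb Ee^{4\beta|\delta_i|}\le2\exp\Big(p\sum_{\nu\ne\mu}(\cosh4\beta u_\nu-1)\Big)\le C .$$

The inequality $e^y\le1+ye^y$ and Cauchy–Schwarz give $\mathbb Ee^{2\beta|\delta_i|}\le1+Cr$. Hence the conditional mean of $Q$ is at most $(1+Cr)^{|\partial\mu|}$. By Markov's inequality, (T1) and (1), w.h.p. $Q\le e^{Crd}$ for all $\mu$.

Now set $w(y)=y^2/2-F_m(y)$. By (5) and (9), the density of $b_\mu$ in the ensemble restricted to $\mathcal A'\times\{|u_\mu|\le\varepsilon\}$ is proportional to

$$\exp\{-\beta d\,[w(b_\mu)+O(r)+o(1)]\}.$$

The threshold contributes only to the $o(1)$ term. We have $w'(b_\mu^*)=0$, and $w''(b_\mu^*)$ equals $1-\chi_0$ or $1-\chi_1$, which are positive. So for small $\varepsilon$, and $r$ much smaller than $\varepsilon^2$, the event $|u_\mu|>\varepsilon/2$ has probability at most $e^{-\kappa\varepsilon^2d}$ in this ensemble.

For large $N$, the product set contains $\mathcal A(\varepsilon,r)$ and is contained in $\mathcal A(\varepsilon,2r)$. By (8), its weight is at most $2Z(\mathcal A(\varepsilon,r))$. Summing over $\mu$ and adding (8) proves (a), after renaming $\kappa$. ∎

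*Proof of (b).* There is an eigenvector $u$ of $\Gamma$ with eigenvalue $\chi+o(1)$ and $\|u\|=3r/4$, of one of three forms:

- a positive constant on $\lfloor N/\sqrt d\rfloor$ silent clones;
- a multiple of $s$ with the signs of half of its entries reversed, omitting one clone if necessary;
- a multiple of $s$.

In each case $|u|_\infty\le Cr$ and $|u|_1=o(N/\sqrt d)$. By (7), for small $\varepsilon$ and $r$,

$$U(b^*+u)\le\inf_{\mathcal A(\varepsilon/2,\,r/2)}U-\kappa r^2+o(1).$$

Apply Lemma 1(i) to $\mathcal A(\varepsilon/2,r/2)$, and Lemma 1(ii) to $b^*+u$ with radius $\varepsilon/2$. ∎

### 4.3. The role of the bias

Let $m_\phi=\pi(0|\phi)+\pi(1|\phi)$. This is the zero-noise recall amplitude found at medium load in [1].

**Proposition 3.** *If $h=0$, every solution $m>0$ of (3) has $\chi_0>1$. If $0<h<m_\phi$, then for large $\beta$ there is a solution, with $m\to m_\phi$ and $\chi\to0$ as $\beta\to\infty$.*

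*Proof.* For $h=0$, the function $\Phi''(y)=\beta\,\mathrm{sech}^2\beta y$ has a positive Fourier transform. The characteristic function $e^{-\phi(1-\cos mt)}$ of $mk$ is also positive. Hence $F_m''(y)<F_m''(0)$ for $y\ne0$, and so $1=F_m'(m)/m<\chi_0$.

Now let $0<h<m_\phi$. For $x$ near $m_\phi$ we have $0<h<x$, and the distance from $h$ to $x\mathbb Z$ is at least some $g>0$. As $\beta\to\infty$, uniformly in such $x$,

$$F_x'(x)\to\tfrac12\big\langle\mathrm{sgn}(x(k+1)-h)-\mathrm{sgn}(x(k-1)-h)\big\rangle_k=\pi(0|\phi)+\pi(1|\phi).$$

The intermediate value theorem gives a solution $m\to m_\phi$. Since $\Phi''\le4\beta e^{-2\beta g}$ on $m\mathbb Z$, all three gains tend to zero. ∎

The first statement agrees with the absence of retrieval found in [1]. The second shows that this absence depends on the exact symmetry between secreting and quiescent helpers.

## 5. High storage regime: response to antigens

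We now show that the network reaches these states from rest. Take $\theta=0$ and $\mathbb D=\mathbb R$. Treat the helpers as fast variables and the clone sizes as slow ones, as in [16]. The mean signal received by clone $\mu$ is then

$$M_\mu(b)=\frac1d\sum_i\xi_i^\mu\Phi'(\xi_i\cdot b).$$

For $\iota=0$ this is the conditional mean of its Mattis magnetization.

Let the antigen signal $a(t)$ be bounded and piecewise continuous, and let it vanish after a finite time. With independent Brownian motions $W_\mu$, the clones evolve by

$$\mathrm db_\mu=\big[-b_\mu+M_\mu(b)+a(t)s_\mu\big]\mathrm dt+\sqrt{2/(\beta d)}\,\mathrm dW_\mu,\qquad b(0)=0. \tag{10}$$

When $a=0$ this is Langevin dynamics for the Gibbs law. We compare it with the scalar equation

$$\dot x=-x+F_x'(x)+a(t),\qquad x(0)=0. \tag{11}$$

**Theorem 4.** *Suppose that $x(t)\to m$, where $m>0$ solves (3) with $\chi<1$. There are $C$ and $\alpha_0>0$, which may also depend on $a$, such that for $\alpha\le\alpha_0$, w.h.p. over $\xi$ and $W$,*

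$$\max_{\mu\le P}\Big(|b_\mu(t)-x(t)s_\mu|+\big|M_\mu(b(t))-F'_{x(t)}(x(t))\,s_\mu\big|\Big)\le C\sqrt\alpha\qquad\text{for all }t\le e^{\alpha d/10}.$$

Suitable signals exist for every stable $m$. For instance, choose $a$ on $[0,1]$ so that $x(t)=mt$ there, and set $a=0$ afterwards. Nearby signals also work, because the derivative of $x\mapsto F_x'(x)$ at $m$ is $\chi_2<1$.

The proof needs a contraction estimate. Closeness to $b^*$ in $\|\cdot\|$ and $|\cdot|_\infty$ does not control the local fields on the helpers of one clone, so we impose that control separately. Put $\ell_i(b)=\min\{|\xi_i\cdot(b-b^*)|,1\}$ and

$$\mathcal G_\rho=\Big\{b:\ \mathrm{Av}\,\ell_i\le\rho,\quad\frac1d\sum_{i\in\partial\mu}\ell_i\le\rho\ \text{ for all }\mu\Big\}.$$

**Lemma 5.** *If $\chi<1$, there are $\rho,\kappa,\alpha_1>0$ such that for $\alpha\le\alpha_1$, w.h.p.,*

$$\nabla M(b)=\frac1d\sum_i\Phi''(\xi_i\cdot b)\,\xi_i\xi_i^{\sf T}\preceq(1-\kappa)I\qquad\text{for all }b\in\mathcal G_\rho.$$

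The proof is in Appendix B. By (T3), for $\alpha\le1/4$ we also have $0\preceq\nabla M\preceq4\beta I$ everywhere.

*Proof of Theorem 4.* Put $u=b-xs$. Let $z$ solve $\mathrm dz=-z\,\mathrm dt+\sqrt{2/(\beta d)}\,\mathrm dW$ with $z(0)=0$. Then $\bar u=u-z$ satisfies

$$\dot{\bar u}=-\bar u+M(b)-F_x'(x)s. \tag{12}$$

For each $\mu$, let $b^\mu$ solve (10) in the network without clone $\mu$ and without the helpers in $\partial\mu$, using the same Brownian motions. Let $v^\mu$ be the difference $b-b^\mu$, and let $u^\mu=b^\mu-xs$, both on the coordinates $\nu\ne\mu$.

*Good events.* Use a time grid of mesh $N^{-2}$ on $[0,e^{\alpha d/10}]$. The following hold w.h.p. on this interval.

1. We have $|z|_\infty\le\sqrt\alpha$ and $\|z\|\le2\sqrt\alpha$, and $z$ moves by at most $\sqrt\alpha$ in Euclidean norm within each grid step. Indeed, at a grid time $\mathbb P(|z_\mu|>\sqrt\alpha/2)\le2e^{-\alpha d/8}$. The Gaussian tail bounds for $\|z\|$ and for the increments are exponentially small in $N$.

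2. We have $\|M(xs)-F_x'(x)s\|\le3\sqrt\alpha$ for all $x$ in the bounded range of (11). The active coordinates contribute $o(1)$, by (5). Given the active rows, the silent coordinates are independent and centred, with variance at most $4/d$ and fourth moment $O(d^{-2})$. For fixed $x$ they therefore contribute at most $4\alpha+o(1)$ to the squared norm. A finite net in $x$ completes the bound, since $M$ is Lipschitz.

3. For every $\mu$ and every grid time,
$$\frac1d\sum_{i\in\partial\mu}\min\Big\{\Big|\sum_{\nu\ne\mu}\xi_i^\nu u_\nu^\mu\Big|,1\Big\}\le2\|u^\mu\|+\sqrt\alpha. \tag{13}$$
Given row $\mu$, the path $b^\mu$ is independent of the entries $\xi_i^\nu$ in this sum. So on (T1), Hoeffding's inequality bounds each failure probability by $e^{-\alpha d}$.

We will also use a consequence of (T1) and (T3). For all $v$ and $\mu$,

$$d^{-1}\sum_{i\in\partial\mu}|\xi_i\cdot v|\le3|v|. \tag{14}$$

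*A stopping time.* Fix a small $\rho_1>0$. Choose $t_0$ so that $|x(t)-m|\le\rho_1$ for $t\ge t_0$. Let $\tau$ be the first time at which one of

$$\|u\|,\qquad|u|_\infty,\qquad\max_\mu|v^\mu|,\qquad\max_\mu\frac1d\sum_{i\in\partial\mu}\min\{|\xi_i\cdot u|,1\}$$

reaches $\rho_1$. We consider only times $t\le\min\{\tau,e^{\alpha d/10}\}$.

Extend $v^\mu$ by zero in coordinate $\mu$. For $t\ge t_0$, properties (T1)–(T3) and (14) place the segments $[xs,b]$ and $[b,b-v^\mu]$ in $\mathcal G_{C\rho_1}$. We choose $\rho_1$ so that $C\rho_1\le\rho$. Decreasing $\kappa$ and $\rho_1$ if necessary, we also have $F_x''(y)\le1-\kappa$ whenever $|x-m|\le\rho_1$ and $y$ is within $2\rho_1$ of $\{0,\pm m\}$.

Set $\Lambda(t)=-4\beta$ for $t<t_0$ and $\Lambda(t)=\kappa$ afterwards. By Gronwall's lemma, a nonnegative function $f$ with

$$f(0)=0,\qquad\dot f\le-\Lambda f+C\sqrt\alpha \tag{15}$$

satisfies $f\le C'\sqrt\alpha$, with $C'$ independent of $\alpha$ and $t$. We apply this three times.

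*The global error.* In (12), write $M(b)-M(xs)$ as the averaged Jacobian applied to $\bar u+z$. Lemma 5 and events 1 and 2 show that $f=\|\bar u\|$ satisfies (15). Hence $\|u\|\le C\sqrt\alpha$.

*The cavity error.* On the coordinates $\nu\ne\mu$, the path $b$ solves the equation for $b^\mu$ with the extra force $d^{-1}\sum_{i\in\partial\mu}\xi_i^\nu\Phi'(\xi_i\cdot b)$. By (T1) and (T4), this force has Euclidean norm at most $6\sq\alpha$. Deleting helpers only decreases the Jacobian, because $\Phi''\ge0$. So $f=|v^\mu|$ satisfies (15), and $|v^\mu|\le C\sqrt\alpha$.

Combining these two bounds with (13) and (14) gives

$$\frac1d\sum_{i\in\partial\mu}\min\Big\{\Big|\sum_{\nu\ne\mu}\xi_i^\nu u_\nu\Big|,1\Big\}\le C\sqrt\alpha \tag{16}$$

at grid times. It extends to all times by event 1, (14), and the bound $|\dot{\bar u}|\le C\sqrt N$.

*The error of each clone.* By (5) and (16),

$$M_\mu(b)=F_x'(b_\mu)+O(\sqrt\alpha). \tag{17}$$

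Since $F_x'$ is odd, (12) becomes

$$\dot{\bar u}_\mu=-\bar u_\mu+F_x'(xs_\mu+u_\mu)-F_x'(xs_\mu)+O(\sqrt\alpha).$$

Thus $f=|\bar u_\mu|$ satisfies (15), and $|u|_\infty\le C\sqrt\alpha$.

Together with (16), this bounds all four quantities in the definition of $\tau$ by $C\sqrt\alpha$. For small $\alpha$ that is less than $\rho_1$, so $\tau>e^{\alpha d/10}$. The claim about $M_\mu$ follows from (17). ∎

## 6. High storage regime: the compositional phase

For a larger bias, parallel recall becomes an equilibrium property. In this section the constants are absolute.

**Theorem 6.** *There are $\eta_0,C>0$ with the following property. Let $h=\frac12-\eta$ with $0<\eta\le\eta_0$, and suppose that $\beta\ge\eta^{-3}$ and $\omega\le\eta^3$. Put $\hat s_\mu=\mathrm{sgn}(b_\mu)\mathbf 1\{|b_\mu|>\frac12\}$. Then w.h.p. the Gibbs measure gives probability at least $1-e^{-N}$ to the event*

$$\big|\,p|\hat s|_1-4\eta\,\big|\le C\eta^{5/4},\qquad\|b-\hat s\|^2\le C\eta^2 .$$

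So about $4\eta/p$ clones are recalled with almost full amplitude, and the remainder carries only a fraction $O(\eta)$ of $\|b\|^2$. For the machine of [6] this holds at every load once the threshold is large enough. Since any sequence satisfying (1) is allowed, a diagonal argument also covers the order of limits used there, $N\to\infty$ before $p\to0$.

*Proof.* Only the even part of $\Phi$ enters $U$, and it is within $1/\beta$ of $(|x|-h)_+$. Hence $|U-U_\infty|\le1/\beta$, where

$$U_\infty(b)=\mathbb E\,g(\xi_1\cdot b),\qquad g(x)=\min\{\tfrac12x^2,\ \tfrac12(|x|-1)^2-\eta\}.$$

For a response with $\phi=4\eta$,

$$U_\infty(s)\to\langle g(k)\rangle_k=-\eta\phi+\tfrac18\phi^2+O(\eta^3)=-2\eta^2+O(\eta^3).$$

By Lemma 1, the Gibbs measure gives probability at least $1-e^{-N}$ to the set on which

$$U_\infty(b)\le-2\eta^2+C\eta^3. \tag{18}$$

It remains to analyse a deterministic $b$ satisfying (18). Let $\varrho(x)$ be the distance from $x$ to $\{0,\pm1\}$. Put $X=\xi_1\cdot b$ and $D=\mathbb E\varrho(X)^2$. Then

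$$U_\infty(b)\ge\tfrac12D-\eta\,\mathbb P(|X|>h), \tag{19}$$

so $D\le2\eta$.

*The entries are nearly integers.* Let $n$ be the nearest integer vector to $b$, with ties rounded towards zero. Then

$$1-2\pi^2D\le\mathbb E\cos2\pi X=\prod_\mu(1-p+p\cos2\pi b_\mu)\le e^{-8\|b-n\|^2}.$$

Hence $\|b-n\|^2\le CD$, and $Y=\xi_1\cdot n$ satisfies $\mathbb E\varrho(Y)^2\le CD$.

*The number of active clones is of order $\eta/p$.* The vectors $n$ and $\hat s$ have the same support $S$. Put $\lambda=p|S|$. Chebyshev's inequality gives

$$\mathbb P(|X|>h)\le\lambda+CD. \tag{20}$$

For small $\eta$, (18)–(20) imply $D\le4\eta\lambda$ and $\lambda\ge\eta$.

Split $S$ into two halves, so that $Y=Y_1+Y_2$ with independent symmetric integer summands. If $\xi_1$ has a nonzero entry in half $j$, then $Y_j\neq0$ with probability at least $1/2$, as one sees by flipping that entry. Therefore

$$CD\ge\mathbb P(|Y|\ge2)\ge C^{-1}\min\{\lambda,1\}^2.$$

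With the two upper bounds on $D$, this gives $\lambda\le C\eta$ and $D\le C\eta^2$.

For each $\mu\in S$, consider the event that $\xi_1^\mu$ is the only nonzero entry in $S$. These events are disjoint and have probability at least $p/2$. On the event for $\mu$ we have $\varrho(Y)=|n_\mu-\hat s_\mu|$. So $\|n-\hat s\|^2\le CD$, and $\|b-\hat s\|^2\le C\eta^2$.

*The constant.* Let $E$ be the event that $\xi_1$ has exactly two nonzero entries in $S$ and that $|\xi_1\cdot\hat s|=2$. Its probability is $\lambda^2/4+O(\eta^3)$. Given $E$, the second moment of $\xi_1\cdot(b-\hat s)$ is at most

$$(1+4/\lambda)\|b-\hat s\|^2\le C\eta.$$

Since $\varrho$ is 1-Lipschitz and $\varrho(\pm2)=1$, it follows that $D\ge\lambda^2/4-C\eta^{5/2}$. Then (19) and (20) give

$$U_\infty(b)\ge\tfrac18(\lambda-4\eta)^2-2\eta^2-C\eta^{5/2}.$$

Comparison with (18) completes the proof. ∎

The value $h=1/2$ is the onset of this phase as $\omega\to0$ and $\beta\to\infty$. For $h>1/2$, the inequality $(|x|-h)_+\le x^2/(4h)$ gives $U_\infty\ge(\frac12-\frac1{4h})\|b\|^2$. Lemma 1 then confines the Gibbs measure to $\|b\|^2\le C_h(\omega+1/\beta)$.

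## 7. Conclusions

Multi-tasking at high load does not require finite connectivity. For every dilution exponent $0<\gamma<1$, a small resting bias carries the parallel states of the medium-load theory over to an extensive repertoire. Antigens select the response, the network holds it for an exponentially long time, and each unselected clone stays at rest. For a bias slightly below $1/2$, parallel recall also occurs in equilibrium.

The results have three limitations. The criterion $\chi<1$ is sharp only in the limit $\omega\to0$, and we have not computed the critical load or optimized its dependence on the threshold. Recall from rest is proved for the Langevin dynamics (10) with $\theta=0$; for Glauber-type dynamics we prove only persistence from the restricted ensemble. Finally, we have not located the equilibrium boundary between the compositional phase and the spin glass at smaller bias.

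## Appendix A. Free energy bounds

We use symmetrization and the Efron–Stein inequality [17]. We also use the contraction inequality in the following form [18]. For $L$-Lipschitz functions $\psi_i$, independent fair signs $\epsilon_i$, and arbitrary real functions $t_i$ and $g$ of a parameter $b$,

$$\mathbb E\sup_b\Big[\sum_i\epsilon_i\psi_i(t_i(b))+g(b)\Big]\le\mathbb E\sup_b\Big[L\sum_i\epsilon_it_i(b)+g(b)\Big]. \tag{A.1}$$

*Proof of Lemma 1(i).* Put $\lambda=0$ if $\omega=\sqrt\alpha$, and $\lambda=\sqrt\theta$ otherwise. In the second case $\theta\ge64$. Define

$$\Xi=\sup_{b\in\mathbb R^P}\Big\{\mathrm{Av}\,\Phi(\xi_i\cdot b)-\mathbb E\Phi(\xi_1\cdot b)-\frac{\lambda\sqrt d}N|b|_1-\omega\|b\|^2\Big\}.$$

The variable $Y=d^{-1/2}\sum_i\epsilon_i\xi_i^1$ has $\mathbb EY^2=1$ and $\mathbb EY^4\le4$. Symmetrize, apply (A.1), and maximize each coordinate separately. This gives

$$\mathbb E\Xi\le\frac PN\,\frac{\mathbb E(4|Y|-\lambda)_+^2}{4\omega}\le\frac{C\alpha}{\omega(1+\lambda^2)}\le C\omega.$$

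Comparison with $b=0$ shows that a maximizer $\hat b$ satisfies $\|\hat b\|\le2(1+\|\xi\|_{\rm op}/\sqrt d)/\omega$. Replacing column $i$ by an independent copy $\xi_i'$ lowers $\Xi$ by at most $2N^{-1}(|\xi_i\cdot\hat b|+|\xi_i'\cdot\hat b|)$. The one-sided Efron–Stein inequality and (4) give

$$\mathrm{Var}\,\Xi\le\frac8N\,\mathbb E\big[(1+\|\xi\|_{\rm op}^2/d)\|\hat b\|^2\big]\to0.$$

So w.h.p. $\Xi\le C\omega$.

Since $U\ge\frac12\|b\|^2-\|b\|$, we have $\|b\|^2\le4(U+1)$. Hence $-U+2\omega\|b\|^2\le-\min\{U,1\}+16\omega$. Inserting these bounds into $Z(B)$ yields

$$Z(B)\le e^{\beta N(-\min\{\inf_BU,1\}+C\omega)}\left(\frac{J(2\omega,\theta-\lambda)}{J(1,\theta)}\right)^P,\qquad J(q,t)=\int_0^\infty e^{-\beta(qx^2/2+tx)}\,\mathrm dx.$$

In the first case, rescaling $x$ bounds the ratio by $(2\omega)^{-1/2}$, and $\alpha=\omega^2$.

In the second case the numerator is at most $1/[\beta(\theta-\sqrt\theta)]$. By Jensen's inequality the denominator is at least $e^{-1/(\beta\theta^2)}/(\beta\theta)$. So the logarithm of the ratio is at most $C/\sqrt\theta$.

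In both cases the last factor is at most $e^{C\omega N}$. ∎

*Proof of Lemma 1(ii).* Under $\nu$, the variable $|x|$ is stochastically dominated by a half-normal variable of second moment $1/d$. It is also dominated by an exponential variable of rate $\theta\sqrt d$. Put $\upsilon=\sqrt\alpha\min\{1,2/\theta\}$. For large $N$, the set

$$G=\{u\in\mathbb D^P:\ |u|_\infty\le\varepsilon,\ \|u\|\le2\upsilon\}$$

has $\nu^{\otimes P}$-measure at least $1/2$, by Markov's inequality and (1). Moreover $(1+\sqrt\alpha)\upsilon\le C\omega$.

Substitute $b=b^0+u$ with $u\in G$. The ratio of the prior densities at $b$ and at $u$ is at least

$$\exp\Big\{-\beta N\Big(\tfrac12\|b^0\|^2+\|b^0\|\|u\|+\theta\sqrt d\,|b^0|_1/N\Big)\Big\},$$

and the last term in the bracket is $o(1)$. By (T3),

$$\mathrm{Av}\,\Phi(\xi_i\cdot b)\ge\mathrm{Av}\,\Phi(\xi_i\cdot b^0)-C\omega.$$

The average on the right has variance $O(1/N)$. Integrating over $G$ proves the claim. ∎

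## Appendix B. Local convexity

*Proof of Lemma 5.* For $b\in\mathcal G_\rho$, put $D_i=\Phi''(\xi_i\cdot b)$ and $D_i^*=\Phi''(\xi_i\cdot b^*)$. Then $0\le D_i\le\beta$ and $D_i\le D_i^*+\beta^2\ell_i$. We must bound

$$\mathcal Q(v)=\mathrm{Av}\,D_i(\xi_i\cdot v)^2\qquad\text{for }\|v\|=1 .$$

Fix a small $\varepsilon>0$. Put $n=\lceil\varepsilon^{-2}\rceil$, $t_j=\varepsilon^{-2j}$ and $R_j=t_j/\varepsilon$. We will take $\rho$ and $\alpha_1\le1/4$ small in terms of these numbers.

*Uniform estimates.* By (T3), for all $v$,

$$\mathrm{Av}(\xi_i\cdot v)^2\le(1+3\sqrt\alpha)\|v\|^2. \tag{B.1}$$

Let the weights $q_i$ be either all equal to $1$ or equal to $D_i^*$. Symmetrization, (A.1) and the bounded differences inequality show that w.h.p., for each $j<n$,

$$\sup_{\|v\|\le1}\Big|\mathrm{Av}\,q_i\min\{(\xi_i\cdot v)^2,R_j^2\}-\mathbb E\,q_1\min\{(\xi_1\cdot v)^2,R_j^2\}\Big|\le CR_j\sqrt\alpha. \tag{B.2}$$

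*Splitting the vector.* Let $\|v\|=1$. For some $j<n$, the entries with $t_j<|v_\mu|\le t_{j+1}$ form a vector of norm $\|\cdot\|$ at most $\varepsilon$. By (B.1), removing them changes $\mathcal Q(v)$ by at most $C\varepsilon$. Write the rest as $v'+v''$, where $v'$ contains the entries larger than $t_{j+1}$ in modulus and $|v''|_\infty\le t_j$.

*Large entries.* The vector $v'$ has at most $1/(pt_{j+1}^2)$ nonzero entries, so $p|v'|_1\le\varepsilon\|v'\|$. Applying (T3) to the unsigned matrix gives

$$\mathrm{Av}\Big(\sum_\mu|\xi_i^\mu v_\mu'|\Big)^2\le(1+\sqrt\alpha+\varepsilon+o(1))^2\|v'\|^2.$$

By (T1), the diagonal terms on the left sum to $(1+o(1))\|v'\|^2$. The off-diagonal terms are nonnegative, so for small $\alpha$ they sum to at most $C\varepsilon$. Therefore

$$\mathcal Q(v')\le\Big(\max_\mu\frac1d\sum_{i\in\partial\mu}D_i\Big)\|v'\|^2+C\varepsilon\le\chi\|v'\|^2+C\varepsilon.$$

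In the last step we used (T2), by which the local average of $D_i^*$ is $\chi_0+o(1)$ or $\chi_1+o(1)$. We also used the local conditions in the definition of $\mathcal G_\rho$.

*Small entries.* By (6),

$$\mathbb E\big((\xi_1\cdot v'')^2-R_j^2\big)_+\le4t_j^2/R_j^2=4\varepsilon^2.$$

Subtract (B.2) with $q_i=1$ from (B.1). For small $\alpha$ we obtain

$$\mathrm{Av}\big((\xi_i\cdot v'')^2-R_j^2\big)_+\le5\varepsilon^2. \tag{B.3}$$

Now (B.2) with $q_i=D_i^*$ gives

$$\mathcal Q(v'')\le p\,v''^{\sf T}\Gamma v''+CR_j\sqrt\alpha+\beta^2\rho R_j^2+5\beta\varepsilon^2\le\chi\|v''\|^2+C\varepsilon .$$

*The cross term.* By (T1), the set $B$ of helpers with $\xi_i\cdot v'\ne0$ has at most $2N/t_{j+1}^2$ elements. By (B.3),

$$\mathrm{Av}\,\mathbf 1_B\,(\xi_i\cdot v'')^2\le2R_j^2/t_{j+1}^2+5\varepsilon^2=7\varepsilon^2.$$

Cauchy–Schwarz and (B.1) then bound the cross term by $C\varepsilon$.

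Altogether $\mathcal Q(v)\le\chi+C\varepsilon$, with $C$ independent of $\varepsilon$. Choosing $\varepsilon$ small proves the lemma with $\kappa=(1-\chi)/2$. ∎
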